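# Quantum Margin Classification and Enclosing Balls: Optimal Accuracy, Sublinear Queries, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

How many entries of a data matrix must a quantum computer query to train a large-margin classifier? For $n$ points in the unit ball of $\mathbb R^d$ and constant accuracy, the answer is $\tilde\Theta(\sqrt n+\sqrt d)$. At accuracy $\epsilon$, the known algorithms pay factors $\epsilon^{-4}$ and $\epsilon^{-7}$ on these two terms, and the right dependence has remained open. In this paper, we determine it up to logarithmic factors. Linear classification takes $\tilde\Theta((\sqrt n+\sqrt d)/\epsilon^2)$ queries when $n,d\ge\epsilon^{-2}$. Minimum enclosing ball and the $\ell_2$-margin SVM take $\tilde\Theta(\sqrt n/\epsilon^{3/2}+\sqrt d/\epsilon)$ queries when $n,d\ge\epsilon^{-1}$. All three upper bounds come from one Frank-Wolfe method that stores only quantized differences of its iterates.

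## 1 Introduction

Sublinear algorithms train a model while reading a small part of the data. Let $X\in\mathbb R^{n\times d}$ have rows $X_1,\dots,X_n$ of Euclidean norm at most one, with labels absorbed into the signs. In *linear classification*, the goal is to solve

$$\sigma:=\max_{\|w\|\le1}\ \min_i\ \langle X_i,w\rangle. \tag{1}$$

The *minimum enclosing ball* (MEB) and *$\ell_2$-margin SVM* problems are

$$\min_w\max_i\|w-X_i\|^2\qquad\text{and}\qquad\max_w\min_i\ 2\langle X_i,w\rangle-\|w\|^2. \tag{2}$$

An $\epsilon$-solution is a feasible $w$ whose objective is within $\epsilon$ of optimal. The algorithm queries entries $X_{ij}$. For MEB it may also query the norms $\|X_i\|$, as in earlier work. Since writing down $w$ could take $d$ steps, it may return coefficients $\alpha$ with $w=X^\top\alpha$. Our cost measure is the number of queries, and $\tilde O$ hides polylogarithmic factors in all parameters.

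Clarkson, Hazan and Woodruff (2012) solved (1) classically with $\tilde O((n+d)/\epsilon^2)$ queries and (2) with $\tilde O(n/\epsilon^2+d/\epsilon)$. With queries in superposition, Li, Chakrabarti and Wu (2019) obtained $\tilde O(\sqrt n/\epsilon^4+\sqrt d/\epsilon^8)$ for (1) and $\tilde O(\sqrt n/\epsilon^4+\sqrt d/\epsilon^7)$ for (2). They proved an $\Omega(\sqrt n+\sqrt d)$ lower bound at constant accuracy and left the dependence on $\epsilon$ open. The matrix-game algorithm of Li et al. (2021) lowers the exponent 8 to 7.

Better exponents are known in other models. Games between two simplices take $\tilde O(\sqrt{n+d}/\epsilon^{2.5}+\epsilon^{-3})$ queries (Bouland et al., 2023; see also Gao et al., 2023). Chen and de Wolf (2023) gave a quantum Frank-Wolfe (FW) method for Lasso, and Wang, Zhang and Li (2024) studied oracles that evaluate an entire loss in one query. Problems (1) and (2) have an additional obstacle. The iterate is a combination of rows that the algorithm cannot afford to read, and even one inner product between two rows costs $\Omega(\sqrt d)$ queries.

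**Our contributions:** We settle the quantum query complexity of (1) and (2) in the ranges shown in Table 1. Specifically, we show that (i) any convex combination of rows can be encoded with $\tilde O(\sqrt d/\delta)$ queries into a classical message that preserves its inner products with all rows to error $\delta$; (ii) an FW method that encodes differences of iterates attains the bounds in the table, and adapts to an unknown margin; (iii) these bounds are optimal up to logarithms, including their dependence on the margin.

**Table 1.** Query complexity up to logarithms. The third column gives the best earlier bounds we know that are sublinear in both $n$ and $d$.

| Problem | Classical | Earlier quantum | This paper (tight) | Range |
|---|---|---|---|---|
| Classification | $\frac{n+d}{\epsilon^2}$ | $\frac{\sqrt n}{\epsilon^4}+\frac{\sqrt d}{\epsilon^7}$ | $\frac{\sqrt n+\sqrt d}{\epsilon^2}$ | $n,d\ge\epsilon^{-2}$ |
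| MEB and SVM | $\frac n{\epsilon^2}+\frac d\epsilon$ | $\frac{\sqrt n}{\epsilon^4}+\frac{\sqrt d}{\epsilon^7}$ | $\frac{\sqrt n}{\epsilon^{3/2}}+\frac{\sqrt d}{\epsilon}$ | $n,d\ge\epsilon^{-1}$ |

## 2 Iterate Quantization Scheme

In this section, we compress a vector $w=X^\top\alpha$ without computing it. We use three quantum tools. As usual, a circuit may be run coherently, controlled, and inverted.

**Fact 1** (Kothari and O'Donnell, 2023, with the median trick). *Given a circuit that outputs a real random variable $Y$, and $M\ge1$, one can estimate $\mathbb EY$ to error $\sqrt{\operatorname{Var}Y}/M$ with probability $1-\beta$ using $O(M\log(1/\beta))$ calls. The variance need not be known.*

**Fact 2** (Chen and de Wolf, 2023, Theorem 2.4). *Suppose a circuit, given $i\in[n]$, estimates $v_i$ to error $\delta$ with probability $1-\beta'$. Then $O(\sqrt n\log(1/\beta))$ calls find an $i$ with $v_i\le\min_jv_j+2\delta$, with failure probability $\beta+O(\sqrt{n\beta'}\log(1/\beta))$.*

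The third tool is a form of amplitude amplification (Brassard et al., 2002). We use it to collect $s$ samples at cost about $\sqrt{Ns}$, as in Hamoudi (2022).

**Lemma 1.** *Suppose a test, given $j\in[N]$, produces a classical record and accepts with probability $a_j$, where $\sum_ja_j\le s\le N$ and $s$ is known. There is a procedure, called a trial, that makes $O(\sqrt{N/s})$ calls and returns each $j$ with probability at least $a_j/(23s)$. Conditioned on a return, the index and record are distributed as those of the test on a uniform $j$, conditioned on acceptance.*

The encoder first finds and stores the large coordinates of $w$. It writes the remainder as a telescoping sum of increasingly accurate estimates, as in multilevel Monte Carlo (Giles, 2008). It then sparsifies each correction by the clipped $\ell_2$-sampling of Clarkson et al. (2012). A correction that costs $M$ queries per coordinate has norm $O(1/M)$, so it needs only about $(M\delta)^{-2}$ samples. Every level therefore costs about $\sqrt d/\delta$.

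**Lemma 2.** *Let $\alpha\in\mathbb R^n$, $\delta,\beta>0$ and $R\ge\|X^\top\alpha\|$ be given. An encoder making $\tilde O(\sqrt d\,\|\alpha\|_1/\delta)$ queries outputs a classical message that has the following property with probability $1-\beta$. For every $i\in[n]$, a randomized decoder reads $\tilde O(1)$ entries of $X_i$ and outputs $Z_i$ with*

$$|\mathbb EZ_i-\langle X_i,X^\top\alpha\rangle|\le\delta,\qquad \mathbb EZ_i^2=O(R^2+\delta^2).$$

*The expectations are over the decoder's randomness, with the message fixed.*

## 3 Quadratic Optimization

In this section, we minimize

$$f(p)=\tfrac12\|X^\top p\|^2+\langle b,p\rangle$$

over the probability simplex $\Delta_n$. This covers the duals of both problems in (2). We measure progress by the FW gap

$$\mathcal G(p)=\max_{v\in\Delta_n}\langle\nabla f(p),p-v\rangle\ \ge\ f(p)-\min f.$$

**Assumption 1.** *We have $\|X_i\|\le1$ and $|b_i|\le1$ for all $i$, and quantum query access to the entries of $X$ and $b$.*

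The method runs in phases, each of which reduces the gap from $2\gamma$ to $\gamma$. Let $\beta$ be a sufficiently small inverse polynomial in the problem parameters. Set $B=\lceil2\ln(3n)\rceil^2$, and let $T=B^h$ be the least power of $B$ with $T\ge26B/\gamma$. Define

$$\eta=\frac4T,\qquad\zeta=\frac1{8BT},\qquad\Lambda=\lfloor\log_2T\rfloor+2,$$

$$m_k=B^k,\qquad\delta_k=\frac1{\sqrt{Tm_k}},\qquad\lambda_k=\frac{\ln(n/\beta)}{m_k\delta_k}\qquad(0\le k\le h).$$

At step $t$, write $w_t=X^\top p_t$ and $g_t=\nabla f(p_t)$, so that $g_t(i)=\langle X_i,w_t\rangle+b_i$. If the method selects row $i_t$, its regret against row $i$ is $\rho_t(i)=g_t(i_t)-g_t(i)$. Each phase is given a number $R\in[T^{-1/2},1]$ that will bound every $\|w_t\|$.

**Quantized differences.** Encoding every iterate would cost $\sqrt d\,T^2$, so we encode differences. Quantized gradient differences were used in FW by Zhang et al. (2020), and a binary tree of differences by Asi et al. (2021). In Algorithm 1, each $p_t$ is a sum of at most $\Lambda$ encoded vectors. Let $\tilde g_t(i)$ be $b_i$ plus the sum of their decoder means. Lemma 2 gives

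$$|\tilde g_t(i)-g_t(i)|\le\zeta. \tag{3}$$

For an interval $J$ of steps already encoded, apply Fact 1 to the sum of the decoders at a uniform $t\in J$. This shows that

$$\text{the average of }\tilde g_t(i)\text{ over }J\text{ can be estimated to error }\xi\text{ with }\tilde O(1+R/\xi)\text{ queries.} \tag{4}$$

**Working sets.** Searching all rows accurately at every step is also too expensive. We partition $[T]$ into consecutive *level-$k$ blocks* of length $m_k$, which form a $B$-ary tree. Let $\rho_I(i)$ be the average regret over block $I$. At the start of a block $I$ of level $k<h$, row $i$ has weight

$$W(i)=\exp\Big(\sum_{I'}\phi\big(\rho_{I'}(i)/\delta_k\big)\Big),\qquad\phi(x)=\min\{1,\max\{0,x-2\}\},$$

where $I'$ ranges over the earlier siblings of $I$.

A test computes $\hat W(i)\in[W(i)/2,2W(i)]$, with failure probability $\beta$, and accepts with probability $\min\{1,m_k\hat W(i)/n\}$. We run $\lceil644Bm_k\ln(n/\beta)\rceil$ trials with $s=\min\{n,7m_k\}$. The returned rows, together with row 1, form the working set $S_I$.

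The reweighting follows Clarkson (1995), and averaging over rarely violated constraints appears in Assadi (2024). Peng and Zhang (2023) use hierarchies of small pools for low-memory prediction.

> **Algorithm 1: One phase**
>
> **Input:** $p_1\in\Delta_n$, target gap $\gamma$, norm bound $R$.
>
> For $t=1,\dots,T$:
>
> 1. If $t=1$, encode $p_1$. Otherwise encode $p_t-p_{t-u}$, where $u$ is the largest power of two dividing $t-1$. Use accuracy $\zeta/\Lambda$ and norm bound $2R$.
> 2. Draw $S_I$ for each block $I$ of level below $h$ that starts at $t$.
> 3. For each $k<h$, let $I$ be the current level-$k$ block. Draw a candidate $i\in S_I$ with probability proportional to $e^{-\lambda_kC_t(i)}$, where $C_t(i)=\sum_{t'\in I,\,t'\le t}\tilde g_{t'}(i)$.
> 4. Use Fact 2 to find one more candidate, which minimizes $\tilde g_t$ over $[n]$ to error $2\delta_0$.
> 5. Estimate $\tilde g_t$ at each candidate to error $\zeta$. Let $i_t$ have the smallest estimate.
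> 6. Set $p_{t+1}=(1-\eta)p_t+\eta e_{i_t}$.
>
> **Output:** $\bar p=\frac1T\sum_{t=1}^Tp_t$.

**Theorem 1 (Quadratic).** *Under Assumption 1, for $\tau\in(0,1]$, successive phases of Algorithm 1 find, with probability at least $9/10$, an $\tilde O(1/\tau)$-sparse $p\in\Delta_n$ with $\mathcal G(p)\le\tau$ after*

$$\tilde O\left(\frac{R_*\sqrt n}{\tau^{3/2}}+\frac{\sqrt d}{\tau}+\frac{R_*}{\tau^2}\right)$$

*queries. Here $R_*=1$ in general. If $b=0$, one may take $R_*=\sigma+\sqrt\tau$ without knowing $\sigma$.*

The first term dominates the last when $n\ge1/\tau$.

For MEB, set $b_i=-\|X_i\|^2/2$ and $w=X^\top p$. Then $\max_i\|w-X_i\|^2=-2f(p)+2\mathcal G(p)$, and $-2f(p)=\min_c\sum_ip_i\|c-X_i\|^2$ is at most the optimum.

For the SVM, set $b=0$. By the minimax theorem, $\sigma=\min_p\|X^\top p\|$ and the SVM optimum is $\sigma^2$. The objective at $w$ is $\|w\|^2-2\mathcal G(p)\ge\sigma^2-2\mathcal G(p)$. Taking $\tau=\epsilon/2$ in both cases proves the following.

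**Corollary 1.** *For $n\ge1/\epsilon$, an $\epsilon$-solution of either problem in (2) can be found with $\tilde O(\sqrt n/\epsilon^{3/2}+\sqrt d/\epsilon)$ queries.*

## 4 Linear Classification

Problem (1) requires a gap of order $\epsilon\sigma$. A small margin thus forces more iterations. It also makes the iterates short, which reduces the cost in (4).

**Theorem 2 (Classification).** *Let $\epsilon\in(0,1]$, $\bar\sigma=\max\{\sigma,\epsilon\}$ and $n\ge1/(\epsilon\bar\sigma)$. Without knowing $\sigma$, one can find an $\epsilon$-solution of (1), with probability at least $9/10$, after*

$$\tilde O\left(\frac{\sqrt n}{\epsilon^{3/2}\bar\sigma^{1/2}}+\frac{\sqrt d}{\epsilon\bar\sigma}\right)$$

*queries. In particular, $\tilde O((\sqrt n+\sqrt d)/\epsilon^2)$ queries suffice when $n\ge\epsilon^{-2}$.*

Theorem 2 gives a quadratic speedup in both dimensions while keeping the classical dependence on $\epsilon$.

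## 5 Lower Bounds

Our lower bounds allow any output of the form $u+X^\top\alpha$ with $u$ and $\alpha$ explicit. This includes both explicit vectors and the succinct outputs above.

**Theorem 3 (Optimality).** *There is an absolute constant $c>0$ such that the following hold for quantum algorithms with success probability $2/3$.*

*(a) Let $\sigma_0\le c$, $\epsilon\le c\sigma_0$ and $n,d\ge1/(\epsilon\sigma_0)$. Solving (1) on inputs with $\sigma\in[\sigma_0,2\sigma_0]$ requires*

$$\Omega\left(\frac{\sqrt n}{\epsilon^{3/2}\sigma_0^{1/2}}+\frac{\sqrt d}{\epsilon\sigma_0}\right)\text{ queries.}$$

*(b) Let $\epsilon\le c^3$ and $n,d\ge1/\epsilon$. Each problem in (2) requires $\Omega(\sqrt n/\epsilon^{3/2}+\sqrt d/\epsilon)$ queries, even if all rows have the same known norm.*

Taking $\sigma_0=\epsilon/c$ in part (a) gives $\Omega((\sqrt n+\sqrt d)/\epsilon^2)$ for $\epsilon\le c^2$. This completes Table 1.

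## 6 Conclusion

We determined, up to logarithms, how the quantum query complexity of linear classification, MEB and the $\ell_2$-margin SVM depends on the accuracy. Encoding differences of iterates reduces the dimension cost to $\tilde O(\sqrt d)$ per FW step, and the working sets control the cost in the number of points. We have not analyzed gate counts, nonlinear kernels, or optimality below the ranges in Table 1.

## Appendix A. Proof of Lemma 1

On a uniform index, the test accepts with probability $\sin^2\theta\le s/N$, where $\theta\in[0,\pi/2]$. Let $r$ be the largest odd integer at most $\sqrt{N/s}$. Then $r\ge\frac13\sqrt{N/s}$ and $r\theta\le\pi/2$.

After $(r-1)/2$ rounds of amplitude amplification, the accepting component of the state is multiplied by $\sin(r\theta)/\sin\theta\ge2r/\pi$. Its conditional distribution is unchanged. Index $j$ is therefore returned with probability at least $(4r^2/\pi^2)a_j/N\ge a_j/(23s)$. ∎

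## Appendix B. Proof of Lemma 2

If $\|\alpha\|_1\le\delta$, the decoder outputs zero. Otherwise, rescale so that $\|\alpha\|_1=1$, and replace $R$ by $\min\{1,\max\{R,\delta\}\}$. Write $w=X^\top\alpha$. For a large constant $C$, set

$$\xi=\frac{\delta}{C\log^2(2/\delta)},\qquad L=\lceil\log_2(R/\xi)\rceil,\qquad R_\ell=2^{-\ell}R,\qquad\kappa=(L+2)\xi.$$

Thus $\xi/2<R_L\le\xi$. Let $\beta_0$ be a sufficiently small inverse polynomial in $nd/(\delta\beta)$.

Draw $I$ with probabilities $|\alpha_i|$ and put $Y_j=\operatorname{sgn}(\alpha_I)X_{Ij}$. Then $\mathbb EY_j=w_j$, and $q_j=(\mathbb EY_j^2)^{1/2}$ satisfies $\sum_jq_j^2\le1$. Fact 1 gives an estimator $E_\ell(j)$ that costs $\tilde O(1/R_\ell)$ queries and satisfies

$$|E_\ell(j)-w_j|\le q_jR_\ell \tag{5}$$

with probability $1-\beta_0$.

**Large coordinates.** Start from $c=0\in\mathbb R^d$. In round $\ell=0,\dots,L$, use the test that accepts $j$ if $|E_\ell(j)-c_j|>(\ell+1)\xi$. Run $O(s\log(d/\beta_0))$ trials with $s=\min\{d,10R_\ell^2/\xi^2\}$. Then replace $c_j$ by a fresh $E_\ell(j)$ for each returned $j$.

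We claim that, with high probability, after round $\ell$,

$$|c_j-w_j|\le(\ell+1)\xi+q_jR_\ell\quad\text{for all }j. \tag{6}$$

First we check the hypothesis of Lemma 1. Suppose the test's estimate obeys (5). In round 0, acceptance requires $|w_j|+q_jR>\xi$, which holds for at most $4R^2/\xi^2$ indices. In a later round, the preceding case of (6) shows that acceptance requires $3q_jR_\ell>\xi$, which holds for at most $9R_\ell^2/\xi^2$ indices. Inaccurate estimates add at most $d\beta_0$ to $\sum_ja_j$. Hence $\sum_ja_j\le s$.

An index that violates (6) before the update has $a_j\ge1-\beta_0$. All such indices are therefore returned with probability $1-\beta_0$, and updated indices satisfy (6) by (5). This proves the claim. Each round costs $\tilde O(\sqrt{ds}/R_\ell)=\tilde O(\sqrt d/\xi)$.

Let $r=w-c$. By (6), $\|r\|_\infty\le\kappa$. Also $|r_j|\le|w_j|+q_jR$, so $\|r\|\le2R$ and $\|c\|\le3R$.

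**Telescoping the remainder.** Let $V_\ell(j)$ be $E_\ell(j)-c_j$ clipped to $[-\kappa,\kappa]$. Clipping cannot increase the distance to $r_j$, so

$$\sum_j\mathbb E(V_\ell(j)-r_j)^2\le R_\ell^2+4d\kappa^2\beta_0\le2R_\ell^2.$$

Put $D_0=V_0$ and $D_\ell=V_\ell-V_{\ell-1}$, using fresh runs, and let $\mu_\ell=\mathbb ED_\ell\in\mathbb R^d$. Then

$$|D_\ell(j)|\le2\kappa,\qquad\sum_j\mathbb ED_\ell(j)^2\le20R_\ell^2,\qquad\Big\|\sum_{\ell=0}^L\mu_\ell-r\Big\|\le\sqrt2\,\xi. \tag{7}$$

**Sampling one level.** Fix $\ell$, and now let $s=\min\{d,\lceil R_\ell^2/\kappa^2\rceil\}$. On index $j$, the test computes $D=D_\ell(j)$, accepts with probability

$$\pi(D)=\max\{D^2/(4\kappa^2),\ s/d\}\le1,$$

and records $z=D/\pi(D)$. By (7), the total acceptance mass $Q=\sum_j\mathbb E\pi(D_\ell(j))$ lies in $[s,6s]$. A trial with parameter $\min\{d,6s\}$ thus returns with constant probability. Store $\lceil s\ln(n/\beta_0)\rceil$ independent returned pairs $(j,z)$.

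We also store an estimate $\hat Q$ satisfying

$$|\hat Q/Q-1|\le\min\{1,\kappa/R_\ell\}.$$

If $s=d$, then $Q=d$ is known. Otherwise, apply Fact 1 to the acceptance bit on a uniform index, with $M=\sqrt d$. The relative error is at most $Q^{-1/2}\le s^{-1/2}$, which suffices. The level costs $\tilde O(\sqrt{ds}/R_\ell)=\tilde O(\sqrt d/\xi)$ queries.

Fix a row $x$. For a returned pair, set $U=\hat Qx_jz$. Then

$$\mathbb EU=\frac{\hat Q}Q\langle x,\mu_\ell\rangle,\qquad\mathbb EU^2=\frac{\hat Q^2}Q\sum_jx_j^2\,\mathbb E\frac{D_\ell(j)^2}{\pi(D_\ell(j))}\le96s\kappa^2.$$

Since $\|\mu_\ell\|\le\sqrt{20}R_\ell$, the mean is within $5\kappa$ of $\langle x,\mu_\ell\rangle$.

Let $\bar U$ be $U$ clipped to $[-s\kappa,s\kappa]$. Clipping changes the mean by at most $\mathbb EU^2/(s\kappa)\le96\kappa$. Apply Bernstein's inequality to $\bar U$ and to $\bar U^2$. With probability $1-O(\beta_0/n)$, the averages over the stored pairs satisfy

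$$|\operatorname{avg}\bar U-\langle x,\mu_\ell\rangle|=O(\kappa),\qquad\operatorname{avg}\bar U^2=O(s\kappa^2)=O(R_\ell^2+\kappa^2). \tag{8}$$

A union bound gives (6) and (8) for all rows and levels with probability $1-\beta$.

**Decoding.** For each level, evaluate $\bar U$ at a uniformly chosen stored pair, and sum the results. If $c\ne0$, also draw $j$ with probability $c_j^2/\|c\|^2$ and add $x_j\|c\|^2/c_j$. This last term has mean $\langle x,c\rangle$ and second moment at most $9R^2$.

The decoder reads at most $L+2$ entries. By (7) and (8), its bias is $O((L+2)^2\xi)$, which is at most $\delta$ for large $C$. Its root mean square is at most $3R+\sum_\ell O(R_\ell+\kappa)=O(R)$. ∎

## Appendix C. Bounding the Regret and Cost of a Phase

We bound the probability of each failure conditioned on there being no earlier failure. There are polynomially many such events, so a small inverse polynomial $\beta$ makes their union negligible. Errors of estimators inside a trial are handled through the acceptance probabilities.

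**Lemma 3.** *Barring a failure, for every $u\le T$ such that $\|w_1\|,\dots,\|w_u\|\le R$,*

$$\sum_{t\le u}\rho_t(i)\le12B\quad\text{for all }i\in[n].$$

*The expected number of queries made before any failure or violation of the norm bound is $\tilde O(R\sqrt n\,T^{3/2}+\sqrt d\,T+RT^2)$.*

*Proof.* We use throughout that $1\le R/\delta_k\le RT$.

**Drawing the candidates.** We implement Step 3 by rejection from stored estimates, as in Bouland et al. (2023), with comparisons refined only as needed (Devroye, 1986). Fix a level-$k$ block $I$ and write $\lambda=\lambda_k$.

For each $i\in S_I$, maintain $\hat C_t(i)$ within $1/\lambda$ of $C_t(i)$ as follows. Every prefix of $I$ is a union of at most $\Lambda$ dyadic subintervals $J$ of $I$. Once $J$ has been encoded, estimate $\sum_{t\in J}(\tilde g_t(i)-b_i)$ to error $1/(\lambda\Lambda)$. Each summand has magnitude at most $R+\zeta\le2R$. If $2R|J|\le1/(\lambda\Lambda)$, the estimate zero suffices. Otherwise, (4) gives cost $\tilde O(R|J|\lambda)$. Summing over $J$ gives $\tilde O(Rm_k\lambda)=\tilde O(R/\delta_k)$ queries per row.

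Propose $i$ with probability proportional to $e^{-\lambda\hat C_t(i)}$. Draw a standard exponential variable $A$, and accept if

$$A\ge x:=1+\lambda(C_t(i)-\hat C_t(i))\in[0,2].$$

Acceptance has probability at least $e^{-2}$, and an accepted index has exactly the required distribution.

To make the comparison, estimate $x$ to error $2^{-r}$ for $r=0,1,\dots$, stopping when the estimate differs from $A$ by more than $2^{-r}$. With accurate estimates, round $r+1$ is reached only if $|A-x|\le2^{1-r}$, which has probability $O(2^{-r})$. Round $r$ costs $\tilde O(2^rR/\delta_k)$ by (4).

Allow $O(\log(1/\beta))$ rounds and proposals. The expected cost is then $\tilde O(R/\delta_k)$, and the result agrees with an exact draw except with probability $\tilde O(\beta)$. We count disagreement as a failure and treat the draws as exact.

**Regret against the working set.** Let $j_t$ be the level-$k$ candidate, and put $\Gamma_t=\sum_{i\in S_I}e^{-\lambda C_t(i)}$. The vector $\tilde g_t$ is fixed before $j_t$ is drawn, so the conditional mean of $e^{\lambda\tilde g_t(j_t)}$ is $\Gamma_{t-1}/\Gamma_t$. Hence

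$$\Gamma_t\exp\Big(\lambda\sum_{t'\in I,\,t'\le t}\tilde g_{t'}(j_{t'})\Big)$$

is a nonnegative martingale with initial value $|S_I|\le n$. By Markov's inequality, with probability $1-\beta$,

$$\sum_{t\in I}\big(\tilde g_t(j_t)-\tilde g_t(i)\big)\le\frac{\ln(n/\beta)}\lambda=m_k\delta_k\quad\text{for all }i\in S_I.$$

Step 5 loses at most $2\zeta$ per step, and passing from $\tilde g_t$ to $g_t$ loses another $2\zeta$. Since $4\zeta\le\delta_k$,

$$\rho_I(i)\le2\delta_k\quad\text{for all }i\in S_I. \tag{9}$$

In the same way, Step 4 ensures $\rho_t(i)\le3\delta_0$ for all $i\in[n]$.

**Growth of the weights.** Step 5 gives each $g_t(i_t)$ to error $2\zeta$. By (3) and (4), we can therefore estimate each $\rho_{I'}(i)$ to error $3\zeta+\delta_k/(8B)\le\delta_k/(2B)$. This gives $\ln W(i)$ to error $1/2$, so the weight test can be implemented with $\tilde O(R/\delta_k)$ queries.

Suppose $\sum_iW(i)\le3n$ when $I$ starts. The acceptance probabilities satisfy

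$$\sum_ia_i\le6m_k+n\beta\le7m_k,\qquad a_i\ge\tfrac14\min\{1,m_kW(i)/n\}.$$

By Lemma 1, each trial returns $i$ with probability at least $\frac1{644}\min\{1/m_k,W(i)/n\}$. Thus $S_I$ contains every row of weight above $n/m_k$ with probability $1-\beta$. A fixed set that contains no such row and has total weight above $n/B$ is missed with probability at most $(\beta/n)^{m_k}$.

Now consider $\mathcal U=\{i:\rho_I(i)>2\delta_k\}$. Given the past, this set is determined by the $m_k$ rows selected during $I$, because $\rho_I$ is defined by the true gradients. It therefore has at most $n^{m_k}$ possible values. With probability $1-2\beta$, the set $S_I$ meets every possible value whose weight exceeds $n/B$. By (9), the actual $\mathcal U$ is disjoint from $S_I$, so its weight is at most $n/B$.

Only rows of $\mathcal U$ gain weight, each by a factor of at most $e$. The total starts at $n$ and grows by at most $(e-1)n/B$ per sibling. By induction it stays below $3n$, including after the last sibling. Consequently, each row has $\rho_I(i)\ge3\delta_k$ in at most $\ln(3n)$ of the $B$ siblings.

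**Regret against all rows.** We claim that every completed level-$k$ block has $\rho_I(i)\le6\sqrt B\,\delta_k$ for all $i$. This holds at level 0. If it holds at level $k$, then the average regret of a parent block is at most

$$3\delta_k+\frac{\ln(3n)}B\cdot6\sqrt B\,\delta_k\le6\delta_k=6\sqrt B\,\delta_{k+1}.$$

The total regret of a level-$k$ block is thus at most $6\sqrt B\,B^{(k-h)/2}$. For the whole phase this is $6\sqrt B$. A proper prefix is a union of fewer than $B$ completed blocks from each level below $h$. Its regret is at most $6B^{3/2}\sum_{j\ge1}B^{-j/2}\le12B$.

**Cost.** Step 1 encodes $p_1$ and, for each power of two $u$, at most $T/u$ differences of $\ell_1$ norm at most $2\eta u$. By Lemma 2, this costs $\tilde O(\sqrt d\,T)$.

Step 2 runs $\tilde O(T)$ trials per level, at total cost

$$\tilde O\Big(T\big(1+\sqrt{n/m_k}\big)R\sqrt{Tm_k}\Big)=\tilde O\big(RT^2+R\sqrt n\,T^{3/2}\big).$$

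The working sets have total size $\tilde O(T)$, so Step 3 costs $\tilde O(RT^2)$ in expectation. Step 4 costs $\tilde O(T\sqrt n\,R/\delta_0)=\tilde O(R\sqrt n\,T^{3/2})$. Step 5 costs $\tilde O(RT^2)$. ∎

## Appendix D. Proof of Theorem 1

Consider a phase with $\mathcal G(p_1)\le2\gamma$. Since $\|X_{i_t}-w_t\|\le2$,

$$f(p_{t+1})\le f(p_t)+\eta\big(g_t(i_t)-\langle g_t,p_t\rangle\big)+2\eta^2.$$

Suppose the norm bound holds through step $u$. Sum this inequality, apply Lemma 3, and use $2\eta u\le8\le B$. For every $v\in\Delta_n$,

$$\sum_{t\le u}\langle g_t,p_t-v\rangle\le\frac{f(p_1)-f(p_{u+1})}\eta+13B. \tag{10}$$

When $v$ minimizes $f$, the left side is nonnegative. Hence

$$f(p_{u+1})\le f(p_1)+52B/T\le f(p_1)+2\gamma.$$

The bound $R=1$ is always valid. For $b=0$, the last inequality says $\|w_{u+1}\|^2\le\|w_1\|^2+4\gamma$. By induction on $u$, any $R$ with $R^2\ge\|w_1\|^2+4\gamma$ is then valid throughout the phase.

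The function $p\mapsto\langle\nabla f(p),p-v\rangle$ is $\|X^\top p\|^2$ plus an affine function, so it is convex. Jensen's inequality and (10) at $u=T$ give

$$\mathcal G(\bar p)\le\frac{\mathcal G(p_1)}4+\frac{13B}T\le\gamma.$$

Start from $e_1$, whose gap is at most 4, and run phases with $\gamma=2,1,1/2,\dots$ until $\gamma\le\tau$. Each phase adds at most $T$ indices to the support. For general $b$, use $R=1$.

For $b=0$, use $R=1$ in the first phase. After a phase with target $\gamma$, let $w=X^\top\bar p$ and encode $\bar p$ to accuracy $\gamma/4$. Since $\|w\|^2=\sum_i\bar p_i\langle X_i,w\rangle$, applying Fact 1 to $Z_i$ with $i\sim\bar p$ estimates $\|w\|^2$ to error $\gamma/2$. Adding $\gamma/2$ gives a number $\nu\ge0$ with

$$\|w\|^2\le\nu^2\le\|w\|^2+\gamma, \tag{11}$$

at cost $\tilde O(\sqrt d/\gamma)$. In the next phase, whose target is $\gamma/2$, use $R^2=\min\{1,\nu^2+2\gamma\}$. This choice is valid and is at least $1/T$. Since $\|w\|^2\le\sigma^2+2\gamma$, it satisfies $R=O(\sigma+\sqrt\gamma)$.

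There are $O(\log(2/\tau))$ phases, each with $T=\tilde O(1/\gamma)$. Apply Markov's inequality to the cost of each phase, losing a logarithmic factor, and sum the bounds of Lemma 3. ∎

## Appendix E. Proof of Theorem 2

Run the phases above with $b=0$. After each phase, compute $\nu$ as in (11), and note that $\nu\ge\|w\|\ge\sigma$.

If $\nu\le\epsilon$, output zero, which is an $\epsilon$-solution. Otherwise, if $2\gamma\le\epsilon\nu$, output $w/\nu$. This vector lies in the unit ball, and

$$\min_i\langle X_i,w/\nu\rangle=\frac{\|w\|^2-\mathcal G(\bar p)}\nu\ge\nu-\frac{2\gamma}\nu\ge\sigma-\epsilon.$$

If neither condition holds, then $\gamma>\epsilon\bar\sigma/2$. Every executed phase therefore has $\gamma>\epsilon\bar\sigma/4\ge\epsilon^2/4$, so $\beta$ can be chosen without knowing $\sigma$. Theorem 1 with $\tau=\epsilon\bar\sigma/4$ and $R_*=O(\bar\sigma)$ gives the claimed cost. ∎

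## Appendix F. Proof of Theorem 3

Write $Q(F)$ for the bounded-error quantum query complexity of a partial Boolean function $F$ over a finite alphabet. We use two results.

**Fact 3** (Ambainis, 2002). *Let $\mathcal R\subseteq F^{-1}(0)\times F^{-1}(1)$ give every input at least $m$ partners. Let $l_{x,j}$ count the partners of $x$ that differ from it at position $j$. If $l_{x,j}l_{y,j}\le l$ whenever $(x,y)\in\mathcal R$ and $x_j\ne y_j$, then $Q(F)=\Omega(m/\sqrt l)$.*

**Fact 4** (Lee and Roland, 2013). *Computing $F$ on $K$ separate inputs with worst-case success probability at least $0.9^K$ requires $\Omega(KQ(F))$ queries.*

In part (a), let $\tau=\epsilon\sigma_0$. In part (b), let $\tau=\epsilon$ and $\sigma_0=c$. Put

$$a=\frac1{200},\qquad K=\left\lfloor\frac{a^2}{20\tau}\right\rfloor.$$

For small enough $c$, the integer $K$ is large, $K\sigma_0^2\ge1$, and $\sigma_0\le a/4$. It suffices to prove the two bounds $\Omega(\sigma_0K^{3/2}\sqrt n)$ and $\Omega(K\sqrt d)$. In each construction, all rows have the same norm. We reach size $n\times d$ by repeating rows and adding zero columns.

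**Approximate solutions locate the optimum.** Let $w^*$ be the shortest point in the convex hull of the rows. Then $\|w^*\|=\sigma$ and $\langle X_i,w^*\rangle\ge\sigma^2$ for all $i$.

An $\epsilon$-solution $w$ of (1) has $\langle w^*,w\rangle\ge\sigma-\epsilon$, so $\|\sigma w-w^*\|^2\le2\sigma\epsilon$. The SVM objective at $w$ is at most $\sigma^2-\|w-w^*\|^2$, so its $\epsilon$-solutions satisfy $\|w-w^*\|^2\le\epsilon$. For rows of equal norm, the MEB objective is a constant minus the SVM objective, and the same holds.

In every case, provided $\sigma\le2\sigma_0$, a positive multiple $\hat w$ of the output satisfies

$$\|\hat w-w^*\|^2\le4\tau\le a^2/K. \tag{12}$$

Moreover, if $w^\circ$ is in the convex hull and $\langle X_i,y\rangle\ge v$ for all $i$, then expanding the square gives

$$\|w^*-y\|^2\le\|w^\circ\|^2+\|y\|^2-2v. \tag{13}$$

**Dependence on $n$.** We hide slightly biased strings, as Chen and de Wolf (2023) do for Lasso. Let $H=\lfloor n/(2K)\rfloor$ and $M=2\lfloor4a\sigma_0K\rfloor$. Let $P$ be the least even integer that is at least $\sigma_0M/a$. Then $M\ge16$, $P\le M/2$, and $\sigma_1:=aP/M$ lies in $[\sigma_0,\frac32\sigma_0]$.

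An input to $F$ consists of two halves, each containing $H$ strings in $\{\pm1\}^M$. One *special* string has sum $P$, and all others have sum $P+2$. The value of $F$ is the half containing the special string.

Relate two inputs if one is obtained from the other by changing a $-1$ in the special string and a $+1$ in a string of the opposite half. With $m_-=(M-P)/2$ and $m_+=(M+P)/2+1$, every input has $m=Hm_-m_+$ partners. At a changed position, the two counts in Fact 3 are $Hm_+$ and $m_-$. Thus $Q(F)=\Omega(\sqrt m)=\Omega(M\sqrt H)$.

Given $K$ inputs with values $F_1,\dots,F_K$, permute every string independently at random. A string $x$ in half $z$ of input $k$ becomes the row

$$\big(ax/\sqrt M,\ \tfrac12e_{k,z}\big)\in\mathbb R^M\times\mathbb R^{2K}.$$

Define

$$y=\Big(\sigma_1\mathbf 1/\sqrt M,\ \frac1{2K}\sum_ke_{k,F_k}\Big),\qquad v=\|y\|^2=\sigma_1^2+\frac1{4K}.$$

Special rows have inner product $v$ with $y$. Other rows have inner product at least $\sigma_1^2+2a\sigma_1/M\ge v$.

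Let $w^\circ$ be the average of the special rows. Then $w^\circ-y$ is orthogonal to $y$ and is an average of $K$ independent centered vectors of norm at most $a$. With probability at least $0.9$, its squared norm is at most $10a^2/K$. On this event $\sigma_0\le\sigma\le\|w^\circ\|\le2\sigma_0$, and (12) and (13) give

$$\|\hat w-y\|^2\le22a^2/K.$$

Guess $F_k$ by taking the larger of the two output coordinates indexed by $(k,z)$. Each wrong guess contributes at least $1/(8K^2)$ to $\|\hat w-y\|^2$. So at most $176a^2K\le K/100$ guesses are wrong.

**Dependence on $d$.** Let $d'=d-K-1$, so that $d'\ge d/2\ge10K/a^2$. An input to $F'$ is a string in $\{0,\pm1\}^{d'}$ with exactly one nonzero entry, and $F'$ is the sign of that entry. Relate strings with opposite signs and different supports. Fact 3 with $m=l=d'-1$ gives $Q(F')=\Omega(\sqrt d)$.

Given $K$ inputs, permute them independently at random. Write $x^k$ for the results and $j_k$ for their nonzero positions. Input $k$ gives two rows in $\mathbb R\times\mathbb R^K\times\mathbb R^{d'}$,

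$$\big(\sigma_0,\ \tfrac12e_k,\ \tfrac12|x^k|\big)\qquad\text{and}\qquad\big(\sigma_0,\ \tfrac12e_k,\ \tfrac12x^k\big).$$

Let $N$ count the ordered pairs $k\ne k'$ with $j_k=j_{k'}$, and call an index in such a pair *colliding*. Since $\mathbb EN\le K^2/d'$, we have $N\le a^2K$ with probability at least $0.9$.

Put $\omega_k=1/2$ for a positive input and $\omega_k=1$ for a negative one. Let $\theta=1/\sum_k\omega_k\in[1/K,2/K]$, and let $w^\circ$ give weight $\theta\omega_k$ to the midpoint of pair $k$. With $v=\sigma_0^2+\theta/4$,

$$\|w^\circ\|^2\le v+\theta^2N/16.$$

Define $y$ to have first coordinate $\sigma_0$. For each positive noncolliding $k$, put $\theta/4$ in middle coordinate $k$ and in coordinate $j_k$ of the last part. For every other $k$, put $\theta/2$ in middle coordinate $k$. All remaining coordinates are zero. Every row has inner product exactly $v$ with $y$, and $\|y\|^2\le v+\theta^2N/8$.

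On the event $N\le a^2K$, we have $\sigma_0\le\sigma\le2\sigma_0$, and (13) gives $\|w^*-y\|^2\le N/K^2\le a^2/K$. By (12), $\|\hat w-y\|^2\le4a^2/K$.

Guess the signs by thresholding the middle coordinates of $\hat w$ at $3\theta/8$. Each wrong noncolliding index contributes at least $1/(64K^2)$ to $\|\hat w-y\|^2$. So at most $257a^2K\le K/100$ guesses are wrong. The threshold and the scale of $\hat w$ are unknown, but thresholding $K$ numbers has at most $K+1$ outcomes. We choose one of them uniformly.

**Completing the reductions.** In both constructions, a query to $X$ costs $O(1)$ queries to the inputs. The guesses use only output coordinates whose columns of $X$ are known in advance. They can therefore be computed from $u$ and $\alpha$ without further queries.

Finally, flip the guesses on a uniformly random subset of $[K]$ of size at most $K/100$. There are at most $1.06^K$ such subsets. All $K$ values are then correct with probability at least

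$$\frac{0.9\cdot(2/3)}{(K+1)\,1.06^K}\ge0.9^K$$

for large $K$. Fact 4 gives $\Omega(KM\sqrt H)=\Omega(\sigma_0K^{3/2}\sqrt n)$ queries for the first construction and $\Omega(K\sqrt d)$ for the second. Substituting $K=\Theta(1/\tau)$ proves both parts. ∎
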